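# Dataset Resets for RLHF with Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) fits a reward model to offline preferences and then optimizes it online. Chang et al. (2024) obtained guarantees under general function approximation by resetting the optimizer to offline states. Their bound requires trajectory-level coverage of the comparator and of every policy in a large KL ball. Both coverage coefficients can be exponential in the horizon $H$. We give an algorithm, *Look-Ahead DR-PO*, that needs neither. Under the Bradley–Terry–Luce model, it competes with any policy of state-action concentrability $C_{\rm ST}$ using $O(\kappa HC_{\rm ST}\log|\mathcal R|/\epsilon^2)$ labels, where $\kappa$ is the link constant and $\mathcal R$ is the reward class. A lower bound matches this up to a constant when $C_{\rm ST}\gtrsim\kappa$. The algorithm calls only likelihood and least squares oracles, and it reduces the total number of rollouts from order $\epsilon^{-4}$ to $\epsilon^{-3}$. If the comparator is covered at the trajectory level, a second algorithm needs only order $\epsilon^{-2}$ rollouts.

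## 1 Introduction

When a reward is hard to write down, it can be learned from human comparisons (Christiano et al., 2017). The usual pipeline fits a reward model to labeled trajectory pairs from a supervised fine-tuned (SFT) policy and then runs online RL on that model. The model is reliable only near the data, and the optimizer tends to move away from the data.

Dataset Reset Policy Optimization (DR-PO; Chang et al., 2024) starts its rollouts from offline states and applies KL-regularized natural policy gradient (NPG). With $M$ labels, $T$ iterations, $n$ rollouts per iteration, regularization $\lambda$ and returns in $[0,R]$, its main theorem bounds the suboptimality, up to logarithms, by

$$
\Big(\sqrt{C_{\rm TR}}+\sqrt{C_{\rm SFT}(TR/\lambda)}\Big)\frac{\kappa}{\sqrt M}+HR\sqrt{\frac{C_{\rm ST}}{n}}+\frac{H^{3/2}R}{\sqrt T}+\lambda H. \tag{1}
$$

Here $C_{\rm TR}$ is the comparator's trajectory density ratio. The coefficient $C_{\rm SFT}(B)$ is the worst such ratio over all policies within per-state KL distance $B$ of the SFT policy. For a uniform SFT policy it equals $|\mathcal A|^H$ once $B\ge\log|\mathcal A|$, and accuracy $\epsilon$ requires $B$ of order $\epsilon^{-3}$.

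The total number of rollouts in (1) is $nT$, which is of order $\epsilon^{-4}$. The $\epsilon^{-2}$ count in the main text of Chang et al. is a count per iteration. Their Appendix B splits the data into $T$ parts and carries the factor $T$.

Can a regression-based method use resets to reach the optimal number of labels when only the comparator is covered? We show that it can. Our contributions are the following.

- **State-action coverage suffices.** Theorem 5.3 removes $C_{\rm SFT}$ and replaces $C_{\rm TR}$ by $\min\{C_{\rm TR},HC_{\rm ST}\}$. It improves $1/\sqrt T$ to $1/T$ and, for the logistic link, improves $\kappa^2$ to $\kappa$ in the label count.
- **Fewer rollouts under trajectory coverage.** Theorem 5.6 removes $C_{\rm SFT}$ with one reward model, no pessimism, and order $\epsilon^{-2}$ rollouts in total.
- **Optimality.** Theorem 5.7 is a matching lower bound on labels for coverage at least $\kappa$. Proposition 5.8 treats smaller coverage in deterministic environments.

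The table assumes the logistic link and omits logarithms, including those of the class sizes.

| Method | Labeled pairs | Total rollouts |
|---|---|---|
| DR-PO | $\kappa^2(C_{\rm TR}+C_{\rm SFT})/\epsilon^2$ | $H^5R^4C_{\rm ST}/\epsilon^4$ |
| OPAC (Ren and Xie, 2026), $R=H$ | $H^4C_{\rm ST}/\epsilon^2$ times link constants | none (assumes Bellman completeness) |
| Theorem 5.3 | $\kappa\min\{C_{\rm TR},HC_{\rm ST}\}/\epsilon^2$ | $H^5R^3C_{\rm ST}/\epsilon^3$ |
| Theorem 5.6 | $\kappa C_{\rm TR}/\epsilon^2$ | $H^5R^2C_{\rm TR}/\epsilon^2$ |

## 2 Related Work

**Provably efficient RLHF.** Zhu et al. (2023) and Zhan et al. (2023) obtain single-policy guarantees by maximizing the worst-case improvement over a reference policy. We use the same objective. Kang and Oh (2025) solve a game of this kind by alternating reward and policy updates, under trajectory concentrability. Huang et al. (2024) show that KL regularization does not prevent overoptimization, and they give a $\chi^2$-regularized remedy for contextual bandits.

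**State-action coverage with trajectory feedback.** Jia et al. (2025) discovered that errors in additive rewards transfer between policies under state-action coverage. Yuan et al. (2025) reduced the cost of this transfer from $H^3C_{\rm ST}$ to $HC_{\rm ST}$. Our Lemma B.1 is a centered form of their Lemma 1, and we claim no novelty for it.

The closest end-to-end guarantee is that of Ren and Xie (2026). Their algorithm needs no resets, but it assumes Bellman completeness and solves a joint min-max problem over rewards and critics. Their $H^4/\epsilon^2$ lower bound concerns scalar outcome labels and does not fix $|\mathcal R|$, so it is consistent with our results.

**Using resets in RL.** Restart distributions and backward sweeps go back to Kakade and Langford (2002) and Bagnell et al. (2003). The "reference resets" of Huang et al. (2026) are a different operation, which moves the KL anchor.

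**Optimization tools.** Looking ahead to obtain a $1/T$ rate is the idea of Nemirovski's (2004) prox method. Zhou et al. (2022) obtain nearly this rate for multi-objective MDPs with exact gradients. Our new step computes the look-ahead from a single batch, by regression, with only the comparator covered. The budget variable in Section 5.2 is adapted from dynamic programming for CVaR (Chow et al., 2015).

## 3 Preliminaries

**Markov decision processes.** We consider an MDP with horizon $H$, fixed initial state $s_1$ and unknown stochastic transitions. The layered state space $\mathcal S$ and the action space $\mathcal A$ are finite but arbitrarily large.

For a reward $r:\mathcal S\times\mathcal A\to\mathbb R$, let $r(\tau)=\sum_h r(s_h,a_h)$, and let $J_r(\pi)$ be its mean under $\pi$. We write $Q^{\pi,r}$ for the Q function, $d^\pi_h$ for the state or state-action law at step $h$, and $d^\pi(\tau)$ for the trajectory law. For Markov policies, the performance difference lemma (Kakade and Langford, 2002) states that

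$$
J_r(\pi)-J_r(\pi')=\sum_{h=1}^H\mathbb E_{s\sim d_h^\pi}\big\langle Q^{\pi',r}(s,\cdot),\,\pi(s)-\pi'(s)\big\rangle. \tag{2}
$$

The SFT policy $\mu$ is Markov and known. We set $G_r(\pi)=J_r(\pi)-J_r(\mu)$.

**RL from human feedback.** The dataset $\mathcal D_{\rm R}$ holds $M$ independent triples $(\tau_i^0,\tau_i^1,o_i)$. The trajectories are independent draws from $\mu$, and

$$\mathbb P(o=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big)$$

for a known increasing, differentiable link $\Phi:\mathbb R\to(0,1)$. Let $\hat r$ be the maximum likelihood estimate over a finite class $\mathcal R$. With $R$ the bound on returns, define

$$
\kappa=\sup_{|x|\le R}\frac1{\Phi'(x)},\qquad \kappa_0=\sup_{|x|\le R}\frac{\Phi(x)(1-\Phi(x))}{\Phi'(x)^2}.
$$

We always have $\kappa_0\le\kappa^2/4$. The Bradley–Terry–Luce (BTL) model uses the logistic link, for which $\kappa_0=\kappa$.

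**Resets.** We may restart from any previously seen state. We also have an unlabeled dataset $\mathcal D_{\rm TR}$ of independent trajectories from $\mu$, and we use each of them at most once. An *episode* is a dataset trajectory, a rollout, or a dataset prefix followed by a rollout. The total number of episodes $N$ bounds both the unlabeled data and the rollouts.

## 4 Look-Ahead Dataset Reset Policy Optimization

Fix a finite critic class $\mathcal F$, a batch size $n$, an iteration count $T$ and $\delta\in(0,1)$. Set

$$
L_0=\log\frac{6|\mathcal R|}{\delta},\quad L=\log\frac{12HT|\mathcal F||\mathcal R|}{\delta},\quad
\epsilon_{\rm MLE}=\sqrt{\frac{10\kappa_0L_0}{M}},\quad \epsilon_{\rm eval}=R\sqrt{\frac{10L}{n}}.
$$

The algorithm works with mixtures of rewards that agree with $\hat r$ on the labeled pairs:

$$
\widehat D(r)=\frac1M\sum_{i=1}^M\big((r-\hat r)(\tau_i^1)-(r-\hat r)(\tau_i^0)\big)^2,\qquad
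\mathcal P=\big\{p\in\Delta(\mathcal R):\mathbb E_{r\sim p}\widehat D(r)\le3\epsilon_{\rm MLE}^2\big\}.
$$

We write $r_p=\mathbb E_{r\sim p}[r]$ and identify each $r$ with its point mass.

For a Markov policy $\pi$ and $f:\mathcal S\times\mathcal A\to[0,R]$, let $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$. The *tilted policy* $\pi[f]$ picks one step uniformly from $[H]$. At that step it plays $a$ with probability

$$\pi(a|s)\Big(1+\frac{f(s,a)-f(s,\pi)}{R}\Big),$$

and at all other steps it follows $\pi$.

**Algorithm 1 (Look-Ahead DR-PO).** Fit $\hat r$, and set $\pi^1=\mu$ and $\eta=1/(3HR)$. For $t=1,\dots,T$:

1. *Reward selection.* Run Algorithm 3 (Appendix A) at $\pi^t$ to get $p^t\in\mathcal P$ and a critic $f^t$. Set $r^t=r_{p^t}$ and $\bar\pi^t=\pi^t[f^t]$.
2. *Backward NPG with resets.* For $h=H,\dots,1$:
   - Draw $n$ independent pairs from
   $$\nu_h^t(s,a)=\tfrac13\big(d_h^\mu(s,a)+d_h^\mu(s)\pi^t(a|s)+d_h^{\pi^t}(s,a)\big).$$
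   The first two components use states from $\mathcal D_{\rm TR}$.
   - Reset to each $s$, play $a$, and continue with $\pi^{t+1}$, which is already defined on later layers.
   - For each $r$ in the support of $p^t$, fit the $r$-returns from step $h$ by least squares over $\mathcal F$. Define $\widehat Q^t$ on layer $h$ as the $p^t$-average of these fits.
   - On layer $h$, set $\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp(\eta\widehat Q^t(s,a))$.

Output the mixture $\hat\pi=\mathrm{Unif}\{\bar\pi^1,\dots,\bar\pi^T\}$.

Step 2 evaluates the next policy, so its regret does not grow with $T$ apart from critic errors. To exploit this, $r^t$ must be pessimistic about a policy that has not yet been computed. Step 1 finds a reward that is nearly worst-case for the tilt that this same reward induces. We will show that the tilt gains at least as much as the whole NPG step, up to estimation error. Because a tilt changes only one step, its value is affine in the critic and in the reward. One batch therefore evaluates all tilts at once.

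## 5 Theoretical Analysis

### 5.1 Theoretical Sample Complexity

**Function classes.** We make two realizability assumptions.

**Assumption 5.1 (rewards).** We have $r^\star\in\mathcal R$. Every $r\in\mathcal R$ is nonnegative and satisfies $r(\tau)\le R$ on all trajectories.

**Assumption 5.2 (Q functions).** Functions in $\mathcal F$ take values in $[0,R]$. Every Q function that the algorithm fits is within $R/\sqrt n$ of $\mathcal F$ in sup norm.

For Algorithm 1, the fitted functions have the form $Q^{\pi^t,r}$ with $r\in\mathcal R$. The tolerance lets $\mathcal F$ be a finite cover of an infinite class, as in a linear MDP.

**Concentrability.** For a Markov comparator $\pi^\star$, write $d^\star=d^{\pi^\star}$. With the convention $0/0=0$, define

$$
C_{\rm TR}=\max_\tau\frac{d^\star(\tau)}{d^\mu(\tau)},\qquad
C_{\rm ST}=\max_{h,s,a}\frac{d_h^\star(s,a)}{d_h^\mu(s,a)},\qquad
C_h=\sum_{s,a}\frac{d_h^\star(s,a)^2}{d_h^\mu(s,a)},
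$$

$$
\bar C=\frac1H\sum_hC_h,\qquad
\Gamma=\sum_{h,s,a}\frac{d_h^\star(s)^2\,(\pi^\star(a|s)-\mu(a|s))^2}{d_h^\mu(s,a)}.
$$

Then $\bar C\le C_{\rm ST}\le C_{\rm TR}$, and Lemma B.1 shows that $\Gamma\le\min\{C_{\rm TR},H\bar C\}$.

**Theorem 5.3.** Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
J_{r^\star}(\pi^\star)-J_{r^\star}(\hat\pi)\le
\underbrace{4\sqrt\Gamma\,\epsilon_{\rm MLE}}_{\text{reward}}+
\underbrace{\big(4H\sqrt{\bar C}+10\big)\epsilon_{\rm eval}}_{\text{critic}}+
\underbrace{\frac{3H^2R\log\bar C}{T}}_{\text{optimization}}
$$

simultaneously for all Markov $\pi^\star$ with $\bar C<\infty$. It uses $N=(H+2)nT$ episodes, one likelihood maximization and $\widetilde O(HT\sqrt n)$ weighted least squares calls.

In (1), running longer enlarges the reward term through $C_{\rm SFT}$. Here the reward term does not depend on $T$. Neither $\eta$ nor $\mathcal P$ depends on a coverage coefficient. Making each term at most $\epsilon/3$ gives the sample complexity.

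**Corollary 5.4.** For $\epsilon\in(0,R]$, Algorithm 1 reaches suboptimality $\epsilon$ with $T=\lceil9H^2R\log(2\bar C)/\epsilon\rceil$ and

$$
M=O\Big(\frac{\kappa_0\min\{C_{\rm TR},HC_{\rm ST}\}}{\epsilon^2}L_0\Big),\qquad
N=\widetilde O\Big(\frac{H^5R^3C_{\rm ST}}{\epsilon^3}\log\frac{|\mathcal F||\mathcal R|}{\delta}\Big).
$$

**Remark 5.5.** Algorithm 1 asks for two things that DR-PO does not. It runs least squares over $\mathcal R$ as well as $\mathcal F$, and it fits Q functions for several rewards in $\mathcal R$. The next algorithm avoids both.

### 5.2 Fewer Rollouts under Trajectory Coverage

Fix $C\ge1$ and $\epsilon\in(0,R]$, and let $\omega=1+1/H$. Let $b_1$ be the least power of $\omega$ that is at least $eC$, so that $b_1\le6C$. Let $\mathcal B$ be the set of powers of $\omega$ in $[1,b_1R/\epsilon]$.

The policy now carries a *budget* $b\in\mathcal B$, initially $b_1$. At $(s,b)$ it draws an action and a next budget from a rule $u\in\Delta(\mathcal A\times\mathcal B)$. The rule is *admissible* if

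$$\sum_{b'}u(a,b')\,b'\le b\,\mu(a|s)\quad\text{for all }a. \tag{3}$$

Playing $\mu$ with next budget $1$ is always admissible.

**Algorithm 2 (Budgeted DR-PO).** Fit $\hat r$. For $h=H,\dots,1$:

1. For each $b'\in\mathcal B$, reset to $n$ fresh pairs $(s_h,a_h)$ from $\mathcal D_{\rm TR}$ and continue with $\hat\pi$ from budget $b'$. Fit the $\hat r$-returns from step $h$ over $\mathcal F$ to get $\widehat Q_{b'}$ on layer $h$.
2. On layer $h$, let $\hat\pi(s,b)$ maximize $\sum_{a,b'}u(a,b')\widehat Q_{b'}(s,a)$ over admissible rules. This is a linear program, solved when $(s,b)$ is visited.

Assumption 5.2 now refers to the Q functions of these budgeted continuations.

**Theorem 5.6.** Define $\epsilon_{\rm eval}$ with $L=\log(8H|\mathcal B||\mathcal F|/\delta)$. Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, Algorithm 2 satisfies

$$
J_{r^\star}(\pi^\star)-J_{r^\star}(\hat\pi)\le3\sqrt C\,\epsilon_{\rm MLE}+7H^{3/2}\sqrt C\,\epsilon_{\rm eval}+\epsilon
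$$

for every $\pi^\star$ with $C_{\rm TR}\le C$. In particular, $M=O(\kappa_0CL_0/\epsilon^2)$ labels and $N=H|\mathcal B|n=\widetilde O(H^5R^2CL/\epsilon^2)$ episodes give suboptimality $3\epsilon$.

### 5.3 Optimality

**Theorem 5.7.** Consider the BTL model. Fix $C\ge1$, $R\in[1,H-1]$, and integers $K\ge1$ and $1\le k\le H-1$. There are an MDP, a policy $\mu$ and a class $\mathcal R$ of $2^K$ rewards, with per-step values in $[0,1]$ and returns in $[0,R]$, such that the following hold.

1. Every $r^\star\in\mathcal R$ has an optimal policy with $C_{\rm ST}=2C$, $C_{\rm TR}=2^kC$ and $\Gamma=(k+1)C-1$.
2. For every learner, even one that knows the transitions, some $r^\star\in\mathcal R$ forces suboptimality at least
$$\frac1{30}\min\Big\{1,\sqrt{\frac{kC\min\{C,\kappa\}K}{M}}\Big\}$$
with probability at least $1/7$.

If $C\ge\kappa$ or $R=O(1)$, then $\Omega(\kappa\Gamma\log|\mathcal R|/\epsilon^2)$ labels are necessary for $\epsilon<1/30$. The choices $k=1$ and $k=H-1$ match the two branches of the minimum in Corollary 5.4.

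Under BTL, $\kappa$ grows like $e^R$. With deterministic transitions, it can be traded for a second factor of coverage.

**Proposition 5.8.** Assume the BTL model, deterministic transitions and Assumption 5.1. Let $\hat\pi$ draw $m$ trajectories from $\mu$ and replay the one with the largest $\hat r$. With probability at least $1-\delta$, for every $\pi^\star$,

$$
J_{r^\star}(\pi^\star)-J_{r^\star}(\hat\pi)\le Re^{-m/C_{\rm TR}}+5m\sqrt{L_0/M}+25Rm^2L_0/M.
$$

For $R\ge1$ and $\epsilon\le1/R$, take $m=\lceil C_{\rm TR}\log(3R/\epsilon)\rceil$. Then $\widetilde O(C_{\rm TR}^2L_0/\epsilon^2)$ labels suffice. The instance in Theorem 5.7 is deterministic when $k=K=1$. Hence, for small $\epsilon$, the label complexity of deterministic environments is $C_{\rm TR}\min\{C_{\rm TR},\kappa\}/\epsilon^2$, up to $L_0$ and other logarithms.

## 6 Conclusion

With resets, likelihood and regression oracles attain the optimal number of preference labels under state-action coverage of one policy, whenever the coverage coefficient is at least of order $\kappa$. Two questions remain open. We do not know whether order $\epsilon^{-2}$ rollouts suffice under state-action coverage alone. We also do not know the exact dependence on $\kappa$ in stochastic MDPs when $\kappa$ exceeds the coverage coefficient. We have not tested the algorithms empirically.

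## References

- Bagnell, Kakade, Ng and Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Chang, Zhan, Oertell, Brantley, Misra, Lee and Sun (2024). Dataset reset policy optimization for RLHF. arXiv:2404.08495.
- Chow, Tamar, Mannor and Pavone (2015). Risk-sensitive and robust decision-making: a CVaR optimization approach. NeurIPS.
- Christiano et al. (2017). Deep reinforcement learning from human preferences. NeurIPS.
- Foster, Agarwal, Dudík, Luo and Schapire (2018). Practical contextual bandits with regression oracles. ICML.
- Frank and Wolfe (1956). An algorithm for quadratic programming. Naval Research Logistics Quarterly.
- Huang et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- Huang et al. (2025). Is best-of-N the best of them? ICML.
- Huang et al. (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
- Jia, Rakhlin and Xie (2025). Do we need to verify step by step? arXiv:2502.10581.
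- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Kang and Oh (2025). Adversarial policy optimization for offline preference-based reinforcement learning. arXiv:2503.05306.
- Nemirovski (2004). Prox-method with rate of convergence O(1/t). SIAM Journal on Optimization.
- Ren and Xie (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Sriraman and Block (2026). Revisiting the (sub)optimality of best-of-N for inference-time alignment. arXiv:2603.05739.
- Yuan, Chen, Jia, Rakhlin and Xie (2025). Trajectory Bellman residual minimization. arXiv:2505.15311.
- Zhan, Uehara, Kallus, Lee and Sun (2023). Provable offline preference-based reinforcement learning. arXiv:2305.14816.
- Zhang (2006). From ε-entropy to KL-entropy. Annals of Statistics.
- Zhou, Liu, Kalathil, Kumar and Tian (2022). Anchor-changing regularized natural policy gradient for multi-objective reinforcement learning. NeurIPS.
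- Zhu, Jiao and Jordan (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML.

## A Reward Selection

Throughout the appendices, $\xi=\epsilon_{\rm eval}$. The trajectory density of $\pi[f]$ with respect to $\pi$ is

$$W_f(\tau)=1+\frac1{HR}\sum_h\big(f(s_h,a_h)-f(s_h,\pi)\big)\in[0,2].$$

**Algorithm 3 (reward selection at $\pi$).**

1. For $i\le n$, independently draw $\tau_i\sim\pi$, a fresh $\tau_i'\in\mathcal D_{\rm TR}$ and a step $h_i\sim\mathrm{Unif}[H]$.
2. For $r\in\mathcal R$, let $f_r\in\mathcal F$ be the least squares fit of the $r$-return of $\tau_i$ from step $h_i$ on the state-action pair at that step. Compute it only when needed. Set $f_p=\mathbb E_{r\sim p}f_r$ and
$$\widehat U(p,q)=\frac1n\sum_i\big(W_{f_p}(\tau_i)\,r_q(\tau_i)-r_q(\tau_i')\big)\in[-R,2R].$$
3. Start from $p=\hat r$ and repeat this Frank–Wolfe (1956) step:
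   - Find $q\in\mathcal P$ with $\widehat U(p,q)\le\min_{q'\in\mathcal P}\widehat U(p,q')+\xi$.
   - If $\widehat U(p,p)-\widehat U(p,q)\le5\xi$, return $(p,f_p)$.
   - Otherwise set $p\leftarrow(1-\gamma)p+\gamma q$, where $\gamma=\xi/R$.

An update can occur only if $5\xi<3R$, in which case $\gamma<1$. The search for $q$ reduces to regression in the manner of Foster et al. (2018).

**Lemma A.1.** A valid $q$ supported on at most two rewards can be found with $O(\log(2+R/\xi))$ weighted least squares calls over $\mathcal R$, on returns and differences of returns.

*Proof.* The function $\ell(r)=\widehat U(p,r)$ has the form $\sum_jc_jr(\tau_j)$ with $\sum_j|c_j|\le3$. For $\Lambda=3R^2/\xi$, write

$$cx=\frac{|c|}{2\Lambda}(x+\Lambda\,\mathrm{sgn}\,c)^2-\frac{|c|\Lambda}2-\frac{|c|x^2}{2\Lambda}.$$

Summed over $j$, the last terms lie in $[-\xi/2,0]$. So for any $\lambda\ge0$, one call returns a reward $r_\lambda$ that minimizes $\ell+\lambda\widehat D$ to within $\xi/2$. With $\beta=3\epsilon_{\rm MLE}^2$ and $\ell^*=\min_{q\in\mathcal P}\mathbb E_q\ell$, this implies

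$$\ell(r_\lambda)+\lambda\big(\widehat D(r_\lambda)-\beta\big)\le\ell^*+\xi/2. \tag{4}$$

If $\widehat D(r_0)\le\beta$, return $r_0$. Otherwise, comparison with $\hat r$ shows that $\widehat D(r_\lambda)\le\beta$ at $\lambda=(3R+\xi)/\beta$. Bisection then finds $\lambda_-<\lambda_+$ with $\widehat D(r_{\lambda_-})>\beta\ge\widehat D(r_{\lambda_+})$ and $(\lambda_+-\lambda_-)\beta\le\xi/2$.

Let $q$ mix these two rewards so that $\mathbb E_q\widehat D=\beta$. Averaging (4) gives $\mathbb E_q\ell\le\ell^*+\xi/2+(\lambda_+-\lambda_-)\beta\le\ell^*+\xi$. ∎

## B Proof of Theorem 5.3

We first record the change of measure. We then bound the estimation errors, analyze the two steps of Algorithm 1, and pass to the true reward.

**Lemma B.1 (after Yuan et al., 2025).** Suppose $\bar C<\infty$. For every $g:\mathcal S\times\mathcal A\to\mathbb R$, we have $|G_g(\pi^\star)|\le\sqrt{\Gamma\,\mathrm{Var}_\mu\, g(\tau)}$. Moreover, $\Gamma\le\min\{C_{\rm TR},H\bar C\}$.

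*Proof.* On layer $h$, let

$$z(s,a)=\frac{d_h^\star(s,a)}{d_h^\mu(s,a)}-\frac{d_h^\star(s)}{d_h^\mu(s)}.$$

Under $\mu$, the variable $z(s_h,a_h)$ has mean zero given the history up to $s_h$. Hence $z(\tau)$ has mean zero and variance $\sum_h\mathbb E_\mu z(s_h,a_h)^2=\Gamma$. For the same reason, and by the Markov property,

$$\mathbb E_\mu[z(s_h,a_h)g(\tau)]=\mathbb E_{d_h^\mu}[z\,Q^{\mu,g}]=\mathbb E_{s\sim d_h^\star}\langle Q^{\mu,g}(s,\cdot),\pi^\star(s)-\mu(s)\rangle.$$

Summing over $h$ and using (2) gives $G_g(\pi^\star)=\mathrm{Cov}_\mu(z(\tau),g(\tau))$. Cauchy–Schwarz proves the first claim.

Since $z$ is a conditionally centered density ratio, $\mathbb E_{d_h^\mu}z^2\le C_h$, and so $\Gamma\le H\bar C$. Finally, any policy with $d^\pi(\tau)\le c\,d^\mu(\tau)$ for all $\tau$ satisfies

$$|G_g(\pi)|=\big|\mathrm{Cov}_\mu\big(d^\pi/d^\mu,\,g(\tau)\big)\big|\le\sqrt{c\,\mathrm{Var}_\mu\, g(\tau)}. \tag{5}$$

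Taking $g=z$ gives $\Gamma=G_z(\pi^\star)\le\sqrt{C_{\rm TR}\Gamma}$. ∎

### B.1 Q Function Estimation Error

For iteration $t$, define

$$\mathsf C_t(f,f')=\frac1H\sum_h\mathbb E_{s\sim d_h^{\pi^t}}\mathrm{Cov}_{a\sim\pi^t(s)}\big(f(s,a),f'(s,a)\big).$$

A tilt changes only one step, so we have the exact identity

$$G_r(\pi^t[f])=G_r(\pi^t)+\mathsf C_t(f,Q^{\pi^t,r})/R. \tag{6}$$

Write $Q_p=Q^{\pi^t,r_p}$, which is linear in $p$. Set $U(p,q)=G_{r_q}(\pi^t)+\mathsf C_t(Q_p,Q_q)/R$.

**Lemma B.2.** With probability at least $1-\delta/2$, the following hold in every iteration.

1. For all $h$, $\|\widehat Q^t-Q^{\pi^{t+1},r^t}\|_{L_2(\nu_h^t)}\le\xi$.
2. For each $p$ visited by Algorithm 3 and all $q\in\Delta(\mathcal R)$,
$$|\widehat U(p,q)-G_{r_q}(\pi^t[f_p])|\le\xi,\qquad|\widehat U(p,q)-U(p,q)|\le1.5\,\xi.$$

*Proof.* Condition on everything that precedes a given batch. The policy being evaluated is then fixed, and the samples are i.i.d. Apply Lemma D.1 to every $r\in\mathcal R$ whose target Q function is within $R/\sqrt n$ of $\mathcal F$. By Assumption 5.2, this covers all fits that are computed. Except with probability $2|\mathcal F||\mathcal R|e^{-L}$, each has $L_2$ error at most $\xi$. By convexity, averages of fits obey the same bound. This gives item 1, and also $\mathsf C_t(f_p-Q_p,f_p-Q_p)\le\xi^2$.

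For fixed $(f,r)\in\mathcal F\times\mathcal R$, the variables $W_f(\tau_i)r(\tau_i)-r(\tau_i')$ lie in $[-R,2R]$ and have mean $G_r(\pi^t[f])$. By Hoeffding's inequality, all these empirical means are accurate to $3R\sqrt{L/(2n)}\le\xi$, except with probability $2|\mathcal F||\mathcal R|e^{-L}$.

The deviation is affine in $f$ and in $r$. The bound therefore extends to both convex hulls, including the data-dependent $f_p$. This is the first inequality of item 2. The second follows from (6) and Cauchy–Schwarz, because $\mathsf C_t(Q_q,Q_q)\le R^2/4$.

There are $(H+2)T$ failure events, and their total probability is at most $\delta/2$. ∎

From now on we work on the events of Lemmas B.2 and D.2.

### B.2 Reward Selection Analysis

Define

$$\mathsf V_t=\sum_h\mathbb E_{s\sim d_h^{\pi^t}}\mathrm{Var}_{a\sim\pi^t(s)}Q^{\pi^t,r^t}(s,a).$$

**Lemma B.3.** Algorithm 3 stops after $\widetilde O(\sqrt n)$ passes, and

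$$G_{r^t}(\pi^t)+\frac{\mathsf V_t}{HR}\le G_{r^\star}(\bar\pi^t)+9\xi.$$

*Proof.* Consider the convex quadratic $\Psi(p)=G_{r_p}(\pi^t)+\mathsf C_t(Q_p,Q_p)/(2R)$. Its derivative at $p$ in the direction $q-p$ is $U(p,q)-U(p,p)$. Let $E=\Psi(p)-\min_{\mathcal P}\Psi$, so that $0\le E\le3R$.

Suppose that a pass does not stop, so that $g=\widehat U(p,p)-\widehat U(p,q)>5\xi$. Convexity and Lemma B.2 give $E\le g+4\xi$, and hence $E+\xi\le2g$. The quadratic term of the update is at most $\gamma^2R/2=\gamma\xi/2$. Thus $\Psi$ decreases by at least

$$\gamma(g-3.5\,\xi)\ge0.3\,\gamma g\ge0.15\,\gamma(E+\xi).$$

So $E+\xi$ contracts by the factor $1-0.15\gamma$, and it never falls below $\xi$. Since $1/\gamma=R/\xi\le\sqrt n$, the bound on the number of passes follows.

At termination, $r^\star\in\mathcal P$ gives $\widehat U(p,p)\le\widehat U(p,r^\star)+6\xi$. Lemma B.2 turns this into $U(p,p)\le G_{r^\star}(\bar\pi^t)+8.5\,\xi$. The left side equals $G_{r^t}(\pi^t)+\mathsf V_t/(HR)$. ∎

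### B.3 NPG Analysis

The next lemma shows that the tilt dominates the full NPG step.

**Lemma B.4.** We have $J_{r^t}(\pi^{t+1})-J_{r^t}(\pi^t)\le\mathsf V_t/(HR)+\xi$.

*Proof.* Call the left side $I$. On the support of $\pi^t$, set

$$x(s,a)=\frac{\pi^{t+1}(a|s)}{\pi^t(a|s)}-1,\qquad X=\sum_h\mathbb E_{d_h^{\pi^t}}x^2.$$

Since $0\le\eta\widehat Q^t\le1/(3H)$, we have $|\log(1+x)|\le1/(3H)$. It follows that $|x|\le0.4/H$ and $d_h^{\pi^{t+1}}\le e^{1/3}d_h^{\pi^t}$. Also, $x(s,\cdot)$ has mean zero under $\pi^t(s)$.

We apply (2) in both directions. With states drawn from $\pi^{t+1}$, Cauchy–Schwarz gives

$$I=\sum_h\mathbb E_{s\sim d_h^{\pi^{t+1}}}\mathrm{Cov}_{a\sim\pi^t(s)}\big(x,Q^{\pi^t,r^t}\big)\le e^{1/3}\sqrt{X\mathsf V_t}. \tag{7}$$

With states drawn from $\pi^t$, we get $I=\sum_h\mathbb E_{d_h^{\pi^t}}[x\,Q^{\pi^{t+1},r^t}]$. Because $d_h^{\pi^t}\le3\nu_h^t$, replacing this Q function by $\widehat Q^t$ changes the sum by at most $0.4\sqrt3\,\xi\le\xi$.

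The functions $\eta\widehat Q^t$ and $\log(1+x)$ differ by a function of the state alone. Moreover, $x\log(1+x)\ge e^{-1/3}x^2$ whenever $0<1+x\le e^{1/3}$. Hence

$$I\ge e^{-1/3}X/\eta-\xi. \tag{8}$$

Subtracting (8) from twice (7) and maximizing over $X$ yields

$$I\le2e^{1/3}\sqrt{X\mathsf V_t}-e^{-1/3}X/\eta+\xi\le e\,\eta\mathsf V_t+\xi.$$

The claim follows from $e\eta\le1/(HR)$. ∎

**Lemma B.5.** For every $\pi^\star$ with $\bar C<\infty$,

$$\frac1T\sum_t\big(J_{r^t}(\pi^\star)-J_{r^t}(\pi^{t+1})\big)\le\frac{3H^2R\log\bar C}{T}+4H\sqrt{\bar C}\,\xi.$$

*Proof.* By (2), the $t$-th term equals

$$\sum_h\mathbb E_{s\sim d_h^\star}\langle Q^{\pi^{t+1},r^t}(s,\cdot),\pi^\star(s)-\pi^{t+1}(s)\rangle.$$

Let $\zeta=\widehat Q^t-Q^{\pi^{t+1},r^t}$. Jensen's inequality gives $\sum_sd_h^\star(s)^2/d_h^\mu(s)\le C_h$, and we have $\pi^{t+1}\le e^{1/3}\pi^t$. Cauchy–Schwarz against the first two components of $\nu_h^t$ then gives

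$$\mathbb E_{d_h^\star}|\zeta|\le\sqrt{3C_h}\,\xi,\qquad
\mathbb E_{s\sim d_h^\star,\,a\sim\pi^{t+1}(s)}|\zeta|\le\sqrt{3e^{1/3}C_h}\,\xi.$$

So replacing the Q function by $\widehat Q^t$ costs at most $4\xi\sum_h\sqrt{C_h}\le4H\sqrt{\bar C}\,\xi$.

At each state reached by $\pi^\star$, the exponential update satisfies

$$\eta\langle\widehat Q^t,\pi^\star-\pi^{t+1}\rangle=\mathrm{KL}(\pi^\star\|\pi^t)-\mathrm{KL}(\pi^\star\|\pi^{t+1})-\mathrm{KL}(\pi^{t+1}\|\pi^t).$$

The sum over $t$ is at most $\mathrm{KL}(\pi^\star(s)\|\mu(s))$. By the chain rule and Jensen's inequality, its mean under $d_h^\star$ is at most the state-action divergence $\mathrm{KL}(d_h^\star\|d_h^\mu)\le\log C_h$. Finally, $\sum_h\log C_h\le H\log\bar C$ and $1/\eta=3HR$. ∎

### B.4 Suboptimality Gap under the True Reward

Since $p^t\in\mathcal P$, Lemmas B.1 and D.2 give

$$G_{r^\star}(\pi^\star)\le G_{r^t}(\pi^\star)+\sqrt{13\,\Gamma}\,\epsilon_{\rm MLE}.$$

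Lemmas B.3 and B.4 give $G_{r^t}(\pi^{t+1})\le G_{r^\star}(\bar\pi^t)+10\xi$. When we combine the two, the baselines $J_r(\mu)$ cancel:

$$J_{r^\star}(\pi^\star)-J_{r^\star}(\bar\pi^t)\le J_{r^t}(\pi^\star)-J_{r^t}(\pi^{t+1})+4\sqrt\Gamma\,\epsilon_{\rm MLE}+10\xi.$$

Average over $t$ and apply Lemma B.5. The two good events do not involve $\pi^\star$, so the bound holds for all comparators at once.

Each iteration uses $2n$ episodes in Step 1 and $Hn$ in Step 2. By Lemmas A.1 and B.3, Step 1 makes $\widetilde O(\sqrt n)$ calls, and $p^t$ has support of size $\widetilde O(\sqrt n)$. Step 2 makes $H$ calls for each reward in that support. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 5.6

Let $Q_{b'}(s,a)$ be the expected $\hat r$-return from playing $a$ at $s$ and then following $\hat\pi$ with budget $b'$. By Lemma D.1, with probability at least $1-\delta/2$, we have $\|\widehat Q_{b'}-Q_{b'}\|_{L_2(d_h^\mu)}\le\xi$ for all $h$ and $b'$. We assume this event and that of Lemma D.2.

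**Budgets control density ratios.** Take any policy, possibly history dependent, that starts from $b_1$ and uses admissible rules. Transitions do not depend on the budget. So (3) and induction on $h$ give, for every prefix $y=(s_1,a_1,\dots,s_h,a_h)$,

$$\mathbb E\big[b_{h+1}\mathbf 1\{y\text{ occurs}\}\big]\le b_1\,\mathbb P^\mu(y).$$

Budgets are at least $1$, so the trajectory density ratio of the policy is at most $b_1\le6C$. Also, $(s_h,a_h,b_{h+1})=(s,a,b')$ has probability at most $b_1d_h^\mu(s,a)/b'$. Since $\sum_{b'}1/b'\le H+1$,

$$\mathbb E\big[(\widehat Q_{b_{h+1}}-Q_{b_{h+1}})^2(s_h,a_h)\big]\le12HC\xi^2. \tag{9}$$

**An admissible copy of the comparator.** Let $\tilde\pi$ play $a\sim\pi^\star(s)$. Its next budget is $b\mu(a|s)/\pi^\star(a|s)$, rounded down to an integer power of $\omega$. If this value exceeds $b_1R/\epsilon$, the policy *switches*: it takes budget $1$ and follows $\mu$ from then on.

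Let $w_h=\prod_{j\le h}\pi^\star(a_j|s_j)/\mu(a_j|s_j)$. Summing $d^\star(\tau)\le Cd^\mu(\tau)$ over continuations shows that $w_h\le C$. Up to and including a switch, the rounded value at step $h$ lies between $b_1\omega^{-h}/w_h\ge1$ and $b_1/w_h$. Thus $\tilde\pi$ keeps its budget in $\mathcal B$ and is admissible.

A switch at step $h$ forces $w_h<\epsilon/R$. The prefixes at which a switch occurs are disjoint events, so their total probability under $\pi^\star$ is at most $\epsilon/R$. Therefore $J_{\hat r}(\tilde\pi)\ge J_{\hat r}(\pi^\star)-\epsilon$.

**Comparison.** Let $\pi^{(h)}$ follow $\tilde\pi$ for $h$ steps and $\hat\pi$ afterward. Then

$$J_{\hat r}(\pi^{(h)})-J_{\hat r}(\pi^{(h-1)})=\mathbb E_{\pi^{(h)}}Q_{b_{h+1}}(s_h,a_h)-\mathbb E_{\pi^{(h-1)}}Q_{b_{h+1}}(s_h,a_h).$$

The two policies give $(s_h,b_h)$ the same law. With $\widehat Q$ in place of $Q$, the right side is therefore nonpositive, by the definition of $\hat\pi$. Both policies are admissible, so (9) bounds the difference by $2\sqrt{12HC}\,\xi$. Summing over $h$ gives

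$$J_{\hat r}(\pi^\star)-J_{\hat r}(\hat\pi)\le7H^{3/2}\sqrt C\,\xi+\epsilon.$$

By (5) and Lemma D.2, passing from $\hat r$ to $r^\star$ costs at most $(\sqrt C+\sqrt{6C})\,\epsilon_{\rm MLE}/\sqrt2\le3\sqrt C\,\epsilon_{\rm MLE}$. ∎

### C.2 Proof of Theorem 5.7

We apply Assouad's method to two-action chains. Ren and Xie (2026) also use such a chain, for scalar labels.

**Construction.** The actions are $\pm1$. At $s_1$, the policy $\mu$ plays $+1$ with probability $1/C$. Elsewhere it is uniform. Action $-1$ at $s_1$ leads to a chain with zero reward. Action $+1$ *enters* one of $K$ other chains, chosen uniformly. Within a chain, transitions ignore the action.

Fix $\rho\in(0,1]$ and index the rewards by $\theta\in\{\pm1\}^K$. In each of the first $k$ steps of chain $j$, action $a$ earns $(1+\rho\theta_ja)/(2k)$. Each of these $K$ chains also pays action-independent rewards totaling $R-1$. Since $R\le H-1$, these can be placed so that no step pays more than $1$.

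An optimal policy enters, plays $\theta_j$ for $k$ steps, and then follows $\mu$. It has $C_{\rm ST}=2C$ and $C_{\rm TR}=2^kC$. Its first step contributes $C-1$ to $\Gamma$, and each of the next $k$ steps contributes $C$.

Let $m_j\in[-1,1]$ be the output policy's mean action over the first $k$ steps of chain $j$, given that it enters that chain. Set $m_j=0$ if it never enters. Declining to enter earns nothing, so the suboptimality is at least $\rho Y$, where

$$Y=\frac1{2K}\sum_j(1-\theta_jm_j)\in[0,1].$$

**Information.** Only the labels depend on $\theta$. Given that a $\mu$-trajectory enters, flipping $\theta_j$ changes its return by a variable with mean zero and second moment $\rho^2/(kK)$.

The KL divergence between Bernoulli laws with logits $x$ and $y$ is at most $\frac12(x-y)^2\max\Phi'$, where the maximum is over the interval between them. If both trajectories enter, we use $\Phi'\le1/4$. If exactly one enters, both logits lie in $[R-1,R]$ or both lie in $[-R,1-R]$. There $\Phi'\le e^{1-R}\le6/\kappa$, because $\kappa=2+e^R+e^{-R}$. So the divergence per labeled pair is at most

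$$\frac{\rho^2}{kK}\Big(\frac1{4C^2}+\frac6{C\kappa}\Big)\le\frac{7\rho^2}{kKC\min\{C,\kappa\}}.$$

Choose $\rho^2=\min\{1,\,kKC\min\{C,\kappa\}/(14M)\}$. By Pinsker's inequality, the data laws for neighboring values of $\theta$ are within total variation $1/2$. For uniform $\theta$, this gives $\mathbb E[\theta_jm_j]\le1/2$, and so $\mathbb EY\ge1/4$.

Since $Y\le1$, some $\theta$ has $\mathbb P(Y\ge1/8)\ge1/7$. The result follows from $8\sqrt{14}<30$. ∎

### C.3 Proof of Proposition 5.8

The rejection sampling comparison follows Huang et al. (2025). Sriraman and Block (2026) use pairwise errors to analyze the win rate of this policy, whereas we bound its reward.

Accept each of the $m$ draws with probability $d^\star(\tau)/(C_{\rm TR}d^\mu(\tau))$. No draw is accepted with probability at most $e^{-m/C_{\rm TR}}$. Otherwise, the first accepted draw has law $d^\star$. Hence

$$\mathbb E\max_ir^\star(\tau_i)\ge J_{r^\star}(\pi^\star)-Re^{-m/C_{\rm TR}}.$$

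Let $v_{ij}$ be the absolute error of the preference probability that $\hat r$ predicts for $(\tau_i,\tau_j)$. Set $S=\sum_{i<j}v_{ij}^2$. Lemma D.2 gives $\mathbb ES\le m^2L_0/M$.

Let $y\in[0,R]$ be the true reward gap between the best draw and the selected one. The model prefers the best draw to the selected one with probability at most $1/2$. Thus

$$\sqrt S\ge\Phi(y)-\tfrac12\ge\tfrac15\min\{y,1\}.$$

It follows that $y\le5\sqrt S+25RS$. Taking expectations finishes the proof. ∎

## D Auxiliary Lemmas

Both lemmas use standard exponential moment arguments (see Zhang, 2006).

### D.1 Least Squares Guarantee

**Lemma D.1.** Take $n$ i.i.d. samples $(x,y)$ with $y\in[0,R]$, and let $f^*(x)=\mathbb E[y|x]$. Suppose that $\mathcal F$ is $[0,R]$-valued and contains some $f_0$ with $\|f_0-f^*\|_\infty\le R/\sqrt n$. For $L\ge2$, the least squares fit satisfies $\mathbb E(\hat f-f^*)^2\le10R^2L/n$ with probability at least $1-2|\mathcal F|e^{-L}$.

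*Proof.* Let $u_f=(f-f^*)^2/R^2\in[0,1]$ and $Z_f=((f-y)^2-(f^*-y)^2)/R^2$. Hoeffding's lemma gives $\mathbb E[e^{\pm Z_f}|x]\le e^{\pm u_f+u_f/2}$. By convexity on $[0,1]$,

$$\mathbb Ee^{-Z_f}\le e^{-0.39\,\mathbb Eu_f},\qquad\mathbb Ee^{Z_f}\le e^{3.5\,\mathbb Eu_f}.$$

By Markov's inequality, with the stated probability the sample sums satisfy $\sum Z_f\ge0.39\,n\,\mathbb Eu_f-L$ for all $f$, and $\sum Z_{f_0}\le3.5+L$. Since $\sum Z_{\hat f}\le\sum Z_{f_0}$, we get $n\,\mathbb Eu_{\hat f}\le(3.5+2L)/0.39\le10L$. ∎

### D.2 Maximum Likelihood Estimation Guarantee

**Lemma D.2.** Under Assumption 5.1, the following hold with probability at least $1-\delta/2$.

1. On a fresh pair from $\mu$, the preference probability predicted by $\hat r$ has mean squared error at most $2L_0/M$.
2. $\mathrm{Var}_\mu\,(\hat r-r^\star)(\tau)\le\epsilon_{\rm MLE}^2/2$.
3. We have $r^\star\in\mathcal P$, and $\mathrm{Var}_\mu\,(r_p-r^\star)(\tau)\le13\,\epsilon_{\rm MLE}^2$ for all $p\in\mathcal P$.

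*Proof.* Let $\vartheta=\arcsin\sqrt\Phi$, so that $\vartheta'\ge1/(2\sqrt{\kappa_0})$ on $[-R,R]$. For $x,y$ in this interval, put $u=\vartheta(x)-\vartheta(y)$. The Hellinger affinity of the Bernoulli laws with means $\Phi(x)$ and $\Phi(y)$ is $\cos u$. Since $|u|\le\arcsin1$, we have $1-\cos u\ge0.4u^2$. Therefore

$$\frac{(x-y)^2}{10\kappa_0}\le1-\cos u\le1,\qquad(\Phi(x)-\Phi(y))^2\le\sin^2u\le2(1-\cos u). \tag{10}$$

Let $x$ and $y$ be the return differences of a random pair under $r$ and $r^\star$. Set

$$A(r)=\mathbb E[1-\cos u],\qquad D^\star(r)=\mathbb E(x-y)^2=2\,\mathrm{Var}_\mu\,(r-r^\star)(\tau).$$

Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $r$ reaches that of $r^\star$ with probability at most $e^{-MA(r)}$. So $A(\hat r)\le L_0/M$, except with probability $\delta/6$. By (10), this proves items 1 and 2.

Let $\widehat D^\star$ be the empirical version of $D^\star$ on $\mathcal D_{\rm R}$. By (10), the variable $V=(x-y)^2/(10\kappa_0)$ lies in $[0,1]$. Hence $\mathbb Ee^V\le e^{2\mathbb EV}$ and $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. Except with probability $\delta/3$, every $r\in\mathcal R$ then satisfies

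$$\widehat D^\star(r)\le2D^\star(r)+\epsilon_{\rm MLE}^2,\qquad D^\star(r)\le2\widehat D^\star(r)+2\epsilon_{\rm MLE}^2.$$

The first inequality gives $\widehat D(r^\star)=\widehat D^\star(\hat r)\le3\epsilon_{\rm MLE}^2$, so $r^\star\in\mathcal P$. For $p\in\mathcal P$,

$$\mathbb E_p\widehat D^\star(r)\le2\,\mathbb E_p\widehat D(r)+2\widehat D(r^\star)\le12\,\epsilon_{\rm MLE}^2.$$

The second inequality now gives $\mathbb E_pD^\star(r)\le26\,\epsilon_{\rm MLE}^2$. Item 3 follows from the convexity of the variance. ∎
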